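\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Negative inertia makes the regularized algorithm\\ for equilibrium problems optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized algorithm for equilibrium problems, which includes the projected gradient and forward--backward methods, needs about $\kappa^2\ln(1/\varepsilon)$ iterations for a strongly pseudomonotone Lipschitz-type bifunction with condition number $\kappa$. We determine how much inertia can change this. The usual inertial term, with arbitrary parameters in $[0,1]$ and arbitrary stepsizes, does not improve even the leading constant. Negative multi-step inertia reduces the count to the optimal order $\kappa\ln(1/\varepsilon)$, and it gives convergence with a constant stepsize for merely monotone problems. For schemes that average past iterates, the sign of one explicit index decides between the two orders. The proximal subproblem is never modified. Under a mild additional condition, we also give a version that stores one extra vector and reaches the optimal order without knowing any constant of the bifunction.
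\end{abstract}

\section{Introduction}\label{intro}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $f:C\times C\to\mathbb R$. The equilibrium problem \cite{BO} is to find $x^*\in C$ such that
\[
f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}
\]
It covers variational inequalities, saddle point problems and Nash games. The simplest method for (EP) iterates the \emph{regularized mapping} \cite{Mas,MQ,ML}
\[
S_\lambda(w)=\arg\min\Big\{\lambda f(w,y)+\tfrac12\|y-w\|^2:\ y\in C\Big\}.
\]
This is the projected gradient mapping for a variational inequality, the forward--backward mapping for a mixed variational inequality, and the simultaneous proximal best response in a game. Suppose that $f$ is strongly pseudomonotone with modulus $\gamma$ and has Lipschitz-type constant $L$, and put $\kappa=L/\gamma$. In the worst case the iteration needs a stepsize of order $\gamma/L^2$, and of order $\kappa^2\ln(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$. For merely monotone $f$ it can diverge for every constant stepsize.

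The known remedies change the subproblem. The extragradient method \cite{Kor,QMN}, the two-step method \cite{LS} and the golden ratio method \cite{Mal,HSM} evaluate the bifunction at one point and center the proximal term at another. The methods in \cite{Tse,MT,LRY} need separate access to the two parts of a splitting. Methods of these kinds reach the order $\kappa\ln(1/\varepsilon)$, which is optimal for deterministic first-order methods already on unconstrained quadratic saddle point problems \cite{ZHZ}.

Inertial methods \cite{AA} keep the mapping and change only its argument. Hieu \cite{Hieu} proposed
\begin{equation}\label{IRA}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=S_{\lambda_n}(w_n),\qquad \theta_n\in[0,1].
\end{equation}
The linear rate that he proved deteriorates as the inertial parameter grows, although his experiments improve. His last remark asks for an analysis that finds the best parameter. Behind this lies a wider question: can inertia of any kind make the regularized algorithm faster, and by how much?

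To answer it we consider
\[
w_n=x_n+\sum_{j=1}^m\theta_j(x_{n+1-j}-x_{n-j}),\qquad x_{n+1}=S_\lambda(w_n),
\]
and the index
\begin{equation}\label{sigma}
\sigma=1-\sum_{j=1}^m(2j+1)\theta_j-2\Big(1-\sum_{j=1}^m\theta_j\Big)^2 .
\end{equation}
We prove the following.
\begin{enumerate}
\item If $-1<\theta_1\le\dots\le\theta_m\le0$ and $\sigma>0$, then a stepsize of order $1/L$ gives complexity $O(\kappa\ln(1/\varepsilon))$ on the whole class considered in \cite{Hieu}. The same scheme converges weakly for monotone problems (Theorem \ref{main}). One such scheme is
\begin{equation}\label{seven}
x_{n+1}=S_\lambda\big(\tfrac67x_n+\tfrac17x_{n-5}\big).
\end{equation}
\item A version with fading memory attains this order with explicit constants and without knowledge of $\gamma$ or $L$ (Theorem \ref{free}). It needs one more condition, which holds for monotone bifunctions, for differentiable ones and for Lipschitz mixed variational inequalities.
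\item If $\sum_j\theta_j<1$ and $\sigma<0$, then no stepsize beats the order $\kappa^2$ (Theorem \ref{neg}). Nonnegative parameters always have $\sigma<0$.
\item Scheme \eqref{IRA} needs $2(\kappa^2-1)\ln(1/\varepsilon)$ iterations on one planar problem, however $\theta_n$ and $\lambda_n$ are chosen. With $\theta_n=0$, at most $\lceil2(\kappa^2+1)\ln(1/\varepsilon)\rceil$ iterations are needed on every problem (Theorem \ref{one}).
\end{enumerate}
Thus the optimal order, so far obtained by changing the subproblem, can be reached by applying $S_\lambda$ to convex combinations of its own outputs. To our knowledge this is new even for the projected gradient mapping of a monotone Lipschitz operator.

The idea that stepping back damps rotation is known. Negative momentum was proposed for smooth games in \cite{Gid}, and its local complexity $\kappa^{3/2}$ was found in \cite{ZW}. Periodic averaging of gradient steps is studied in \cite{Cha,PXC}. In \cite{PXC}, two unconstrained gradient steps followed by averaging are analyzed as a variant of the extragradient step. The stabilizing effect of dispersed delays on oscillators appears in \cite{Ata}. Iterations on combinations of past iterates go back to Mann \cite{Mann}, and their general theory \cite{CG} assumes quasi-nonexpansive mappings. With constraints or nonsmooth terms, $S_\lambda$ lacks the properties on which these analyses rest (Remark \ref{bad}). Our main tool is instead an estimate for the average of the values $f(w_n,x_{n+1})$ along the iterates.

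Sect.~\ref{pre} collects the preliminaries. Sect.~\ref{alg} states the algorithm and proves this estimate. Sects.~\ref{with} and \ref{without} establish convergence with and without prior constants. Sect.~\ref{ex} contains the worst-case examples.

\section{Preliminaries}\label{pre}
Throughout, (EP) has a solution, $x^*$ denotes any solution, and the following conditions hold with $\gamma\ge0$ and $L>0$ for all $x,y,z\in C$:
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;
\item[(A3)] $f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\,\|y-z\|$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is hemicontinuous.
\end{itemize}
For $\gamma>0$ these are the hypotheses of \cite{Hieu}, imposed only on $C$, and the solution is unique. For $\gamma=0$, (A2) is pseudomonotonicity. Enlarging $L$ if necessary, we assume $\gamma\le L$. We call $f$ monotone if $f(x,y)+f(y,x)\le0$ on $C$. We write $\hat f=\lambda f$.

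\begin{lemma}\label{basic}
Let $w,y\in C$, $x=S_\lambda(w)$, $d=w-x$, $\Delta=-\hat f(w,x)$ and $\delta=\lambda L$. Then
\begin{itemize}
\item[\rm(a)] $\hat f(w,y)+\Delta\ge\ip{d}{y-x}$, and in particular $\Delta\ge\|d\|^2$;
\item[\rm(b)] $\hat f(x,y)\ge\ip{d}{y-x}-\delta\|d\|\,\|y-x\|$;
\item[\rm(c)] $\|x-x^*\|^2\le(1-2\lambda\gamma)\|w-x^*\|^2-\|d\|^2+2\Delta$;
\item[\rm(d)] $(1+2\lambda\gamma-\delta^2)\|x-x^*\|^2\le\|w-x^*\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) is the optimality condition of the proximal problem \cite{BC}, and the second is the case $y=w$. Part (b) follows from (a) and (A3) for $(w,x,y)$. By (A2), $f(y,x^*)\le-\gamma\|y-x^*\|^2$ for all $y\in C$. In the identity
\[
\|w-x^*\|^2=\|x-x^*\|^2+\|d\|^2+2\ip{d}{x-x^*}
\]
we bound the last term by (a) with $y=x^*$ to get (c). Using (b) instead, together with $2\delta\|d\|\|x-x^*\|\le\|d\|^2+\delta^2\|x-x^*\|^2$, gives (d).
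\end{proof}

\begin{remark}\label{bad}
On $\mathbb R^2$ let $f(x,y)=x_1y_2-x_2y_1+|y_2|-|x_2|$. This bifunction is monotone, it has $L=1$, and $x^*=0$ is a solution. For $w=(1,t)$ with $0<t<\lambda$ we get $S_\lambda(w)=(1+\lambda t,0)$. So $\ip{d}{w-x^*}=t^2-\lambda t<0$, and $\ip{d}{w-x^*}/\|d\|^2\to-\infty$ as $t\to0$. Hence $S_\lambda$ is not quasi-nonexpansive and $I-S_\lambda$ is not monotone, however small $\lambda$ is. The standard theory of the extragradient method therefore does not apply to $I-S_\lambda$.
\end{remark}

The next lemma is Landau's theorem that a tournament has a king \cite{Lan}.
\begin{lemma}\label{king}
For any $y_1,\dots,y_K\in C$ there is an index $i$ with the following property: for every $j$, some $i'$ satisfies $f(y_i,y_{i'})\le0$ and $f(y_{i'},y_j)\le0$.
\end{lemma}
\begin{proof}
Let $T_i=\{i':f(y_i,y_{i'})\le0\}$, so that $i\in T_i$. Choose $i$ for which $T_i$ has the most elements. If the property fails for $j$, then $f(y_{i'},y_j)>0$ for all $i'\in T_i$. Hence $j\notin T_i$, and (A2) gives $T_j\supset T_i\cup\{j\}$, a contradiction.
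\end{proof}

For weak convergence we use the usual condition
\begin{itemize}
\item[(W)] $f$ is monotone, or $f(\cdot,y)$ is weakly upper semicontinuous for every $y\in C$.
\end{itemize}
\begin{lemma}\label{weak}
Assume {\rm(W)}. Let $x_{n+1}=S_\lambda(w_n)$ with $w_n\in C$. If $f(w_n,x_{n+1})\to0$ and $\|x_n-x^*\|$ converges for every solution $x^*$, then $\{x_n\}$ converges weakly to a solution.
\end{lemma}
\begin{proof}
By Lemma \ref{basic}(a), $w_n-x_{n+1}\to0$ and $\liminf f(w_n,y)\ge0$ for all $y\in C$. Let $\bar x$ be a weak cluster point of $\{x_n\}$, hence of $\{w_n\}$. In the second case of (W), $f(\bar x,y)\ge0$ for all $y$. In the first case, weak lower semicontinuity of $f(y,\cdot)$ gives $f(y,\bar x)\le0$ for all $y$, and then $\bar x$ solves (EP) by (A4) and Minty's lemma \cite{BO}. Opial's lemma \cite{BC} completes the proof.
\end{proof}

\section{Multi-step inertial regularized algorithm}\label{alg}
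\begin{algorithm}\label{A1}
\textbf{Initialization:} Choose $x_{-m},\dots,x_0\in C$, $\lambda>0$ and real numbers $\theta_1,\dots,\theta_m$.

\noindent\textbf{Iterative step:} For $n\ge0$ compute
\[
w_n=x_n+\sum_{j=1}^m\theta_j(x_{n+1-j}-x_{n-j}),\qquad x_{n+1}=S_\lambda(w_n).
\]
\end{algorithm}
Put $K=m+1$, $t_0=1$, $t_j=-\theta_j$ for $1\le j\le m$, $t_K=0$, and $p_j=t_{j-1}-t_j$ for $1\le j\le K$. Then
\[
w_{n-1}=\sum_{j=1}^Kp_jx_{n-j},\qquad \sum_{j=1}^Kp_j=1 .
\]
The first two moments of these weights are
\[
\mu=\sum_jjp_j=\sum_{j=0}^mt_j,\qquad \nu=\sum_jj^2p_j=\sum_{j=0}^m(2j+1)t_j,
\]
and the index \eqref{sigma} equals $\sigma=\nu-2\mu^2$. We consider two hypotheses:
\begin{itemize}
\item[(H1)] $-1<\theta_1\le\dots\le\theta_m\le0$, that is, $p_1>0$ and all $p_j\ge0$;
\item[(H2)] $\sigma>0$.
\end{itemize}
Under (H1), $w_n\in C$ and $(p_j)$ is a probability distribution of delays. Hypothesis (H2) says that its standard deviation exceeds its mean.

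For any sequence $\{a_n\}$ write $[a]_n=\sum_{j=0}^mt_ja_{n-j}$. Then
\begin{equation}\label{tel}
a_n-\sum_jp_ja_{n-j}=[a]_n-[a]_{n-1}.
\end{equation}
For $n\ge1$ let
\[
d_n=w_{n-1}-x_n=[x]_{n-1}-[x]_n,\quad \Delta_n=-\hat f(w_{n-1},x_n),\quad Q_n=\sum_jp_j\|x_n-x_{n-j}\|^2 .
\]
In Sect.~\ref{with} we shall see that each step lowers a squared distance by $Q_n$ and raises it by at most $2\Delta_n$. A single $\Delta_n$ can be much larger than $\|d_n\|^2$. The next lemma shows that, on average, $\Delta_n$ is essentially bounded by the squared norm of an average of the $d_n$.

Let $J=K!$ and $q=p_1^m$. For integers $l,k\ge1$ put
\[
N_1=2m+1+J,\qquad N_2=N_1+lK,\qquad N=N_3=N_2+k .
\]
\begin{lemma}\label{key}
Assume {\rm(H1)}. Let $s\ge K$, $s'=s-2m-1$, $u=s+J+lK$, and
\[
a=\frac1J\sum_{n=s+1}^{s+J}d_n,\qquad b=\frac1k\sum_{n=u+1}^{u+k}d_n,\qquad \rho_i=\operatorname{diam}\{x_n:s'\le n\le s'+N_i\}.
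\]
Then, with a constant $c$ depending only on $\theta_1,\dots,\theta_m,l,k$,
\begin{equation}\label{keyineq}
\frac1k\sum_{n=u+1}^{u+k}\Delta_n\le\frac{\|a\|^2+\|b\|^2}2+\frac{\|b\|^2+\rho_1^2/q}{2\sqrt l}+\frac{\mu\rho_2^2}k+c\lambda L\rho_3^2 .
\end{equation}
\end{lemma}
\begin{proof}
The three index ranges end at $s+J$, $u$ and $u+k$. Put $\epsilon=\lambda L\rho_3^2$. Every point used below lies in the convex hull of $x_{s'},\dots,x_{u+k}$. For three such points, (A3) gives
\begin{equation}\label{tri}
\hat f(x,z)\le\hat f(x,y)+\hat f(y,z)+\epsilon .
\end{equation}
For $s-m\le i\le u$ and $s-m\le n\le u+k$ put $\varphi^i_n=\hat f(x_i,x_n)$. Since $i\ge1$, Lemma \ref{basic}(b) gives
\begin{equation}\label{low}
\varphi^i_n\ge\ip{d_i}{x_n-x_i}-\epsilon .
\end{equation}
For $n>s$, inequality \eqref{tri} for $(x_i,w_{n-1},x_n)$ and the convexity of $f(x_i,\cdot)$ give
\begin{equation}\label{ren}
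\varphi^i_n\le\sum_jp_j\varphi^i_{n-j}-\Delta_n+\epsilon .
\end{equation}
Call $i$ \emph{admissible} if $\varphi^i_n\le N\epsilon$ for $u-m\le n\le u$.

\emph{Step 1: every window contains an admissible index.} Let $s\le r\le u$. By Lemma \ref{king} and \eqref{tri}, the window $\{r-m,\dots,r\}$ contains an index $i$, which we call its king, such that $\varphi_n^i\le\epsilon$ for all $n$ in the window. Since $\Delta_n\ge0$, \eqref{ren} gives $\varphi^i_n\le(1+n-r)\epsilon$ for $r\le n\le u$. So $i$ is admissible.

\emph{Step 2: some admissible $i$ satisfies}
\begin{equation}\label{good}
\ip{d_i}{b}\le\|b\|\big(\|a\|+\sqrt{\Lambda/l}\big),\qquad \Lambda=\frac{\rho_1^2+(N+2)\epsilon}q .
\end{equation}
If all of $s+1,\dots,s+J$ are admissible, then one of them has $\ip{d_i}{b}\le\ip{a}{b}$, and \eqref{good} holds.

Otherwise there are $i_0\in[s+1,s+J]$ and $j_0\in[u-m,u]$ with $f(x_{i_0},x_{j_0})>0$. By (A2), $f(x_{j_0},x_{i_0})\le0$. Let $i_1$ be the king of $\{s-m,\dots,s\}$ and write $\varphi=\varphi^{i_1}$. By \eqref{tri} and \eqref{low},
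\begin{equation}\label{stall}
\varphi_{j_0}\ge\varphi_{i_0}-\epsilon\ge-\rho_1^2-2\epsilon .
\end{equation}
Define the renewal sequence $\pi_n$ by $\pi_n=0$ for $n<0$, $\pi_0=1$, and $\pi_n=\sum_jp_j\pi_{n-j}$ for $n\ge1$. Then $\pi_n\ge p_1^n\ge q$ for $0\le n\le m$. Each later term is a convex combination of the $K$ preceding ones, so $\pi_n\ge q$ for all $n\ge0$. Induction in \eqref{ren} yields
\[
\varphi_n\le(1+n-s)\epsilon-\sum_{r=s+1}^n\pi_{n-r}\Delta_r\qquad(s\le n\le u).
\]
Take $n=j_0$ and use \eqref{stall} and $\Delta_r\ge\|d_r\|^2$. This gives $\sum_{r=s+1}^{u-m}\|d_r\|^2\le\Lambda$. The range of summation contains $l$ disjoint windows of $K$ consecutive indices, and on one of them the sum is at most $\Lambda/l$. The king $i$ of that window is admissible and has $\|d_i\|^2\le\Lambda/l$. This proves \eqref{good}.

\emph{Step 3.} Take $i$ from Step 2 and sum \eqref{ren} over $u<n\le u+k$. By \eqref{tel}, admissibility and \eqref{low},
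\[
\sum_{n=u+1}^{u+k}\Delta_n\le[\varphi^i]_u-[\varphi^i]_{u+k}+k\epsilon
\le\ip{d_i}{\mu x_i-[x]_{u+k}}+(\mu N+\mu+k)\epsilon .
\]
Since $[x]_u-[x]_{u+k}=kb$, the inner product equals
\[
\ip{d_i}{\mu x_i-[x]_u}+k\ip{d_i}{b}\le\mu\rho_2^2+k\ip{d_i}{b}.
\]
Now \eqref{keyineq} follows from \eqref{good}, from $2\|a\|\|b\|\le\|a\|^2+\|b\|^2$ and from $2\|b\|\sqrt\Lambda\le\|b\|^2+\Lambda$.
\end{proof}

\section{Inertial algorithm with a prior Lipschitz-type constant}\label{with}
The following is our main result. The stepsize in it does not depend on $\gamma$.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. There are constants $\delta_0,M>0$, depending only on $\theta_1,\dots,\theta_m$, with the following property. Let {\rm(A1)--(A4)} hold, let $0<\lambda\le\delta_0/L$, and put $R=\max_{-m\le j\le0}\|x_j-x^*\|$. Then Algorithm \ref{A1} satisfies
\[
\|x_n-x^*\|\le MR\exp\Big(-\frac{\lambda\gamma n}{8\mu}\Big)\quad(n\ge0),\qquad \sum_{n\ge0}\|w_n-S_\lambda(w_n)\|^2\le M^2R^2 .
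\]
If {\rm(W)} holds, then $\{x_n\}$ converges weakly to a solution, also when $\gamma=0$.
\end{theorem}
\begin{proof}
\emph{Step 1: constants.} By (H2), $2\mu^2/\nu=1-2c_0$ with $c_0=\sigma/(2\nu)>0$. With $c$ from Lemma \ref{key}, put
\[
\Theta=\Big(1+\frac1{2\sqrt l}\Big)\frac{\mu^2}\nu+\frac1{p_1}\Big(\frac{N_1^2}{2q\sqrt l}+\frac{\mu N_2^2}k+c\delta_0N^2\Big).
\]
We choose, in this order, a large $l$, a large multiple $k$ of $J$, a small $\eta\in(0,1]$ and a small $\delta_0\in(0,\frac12]$, so that
\begin{equation}\label{choice}
2e^{3N\eta}\Theta\le1-c_0,\qquad e^{m\eta}\le2,\qquad(1-\delta_0)^{-1}<e^\eta .
\end{equation}
This is possible because $N_1$ does not depend on $l$ and $N_2$ does not depend on $k$. Let $n_0=K+J+lK+k$. From now on, the constants in $O(\cdot)$ depend only on $\theta_1,\dots,\theta_m$.

\emph{Step 2: one iteration.} Let $h_n=\|x_n-x^*\|^2$. By Lemma \ref{basic}(d),
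\begin{equation}\label{grow}
(1-\delta_0)h_n\le\|w_{n-1}-x^*\|^2,\qquad\text{hence}\qquad h_n\le(1-\delta_0)^{-n}R^2 .
\end{equation}
The function $y\mapsto\|y-x^*\|^2-\|y-x_n\|^2$ is affine, so
\[
\|w_{n-1}-x^*\|^2-\|d_n\|^2=\sum_jp_jh_{n-j}-Q_n .
\]
Lemma \ref{basic}(c), \eqref{tel} and \eqref{grow} now give
\begin{equation}\label{energy}
[h]_n-[h]_{n-1}+\lambda\gamma h_n+Q_n\le2\Delta_n .
\end{equation}

\emph{Step 3: weighted sums.} Put $\xi=\lambda\gamma/(4\mu)$, so that $\xi\le\delta_0<\eta$. Fix $T\ge n_0$ and set
\[
\omega_n=e^{\xi(n-T)}\quad(n\le T),\qquad\omega_n=e^{-\eta(n-T)}\quad(n\ge T),
\]
\[
\mathcal Q=\sum_{n\ge n_0}\omega_nQ_n,\qquad\mathcal D=\sum_{n\ge n_0}\omega_n\Delta_n .
\]
By \eqref{choice} and \eqref{grow}, the series $\sum\omega_nh_n$ and $\mathcal Q$ converge. We use two facts repeatedly. First, shifting the index of a nonnegative sequence by at most $N$ changes its weighted sum by a factor of at most $e^{N\eta}$. Second, by \eqref{grow}, squared distances that involve only indices below $n_0$ contribute $O(\omega_0R^2)$.

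For $n\ge J$ let
\[
v_n=\frac1J\sum_{i=n-J+1}^nd_i=\frac{[x]_{n-J}-[x]_n}J .
\]
Every $j\in\{1,\dots,K\}$ divides $J$, so
\[
-\frac j\mu v_n=\sum_{i=0}^m\ \sum_{r=0}^{J/j-1}\frac{t_i\,j}{\mu J}\,(x_{n-i-rj}-x_{n-i-rj-j}).
\]
The right side is a convex combination. We apply the convexity of $\|\cdot\|^2$, multiply by $p_j\omega_n$, and sum over $j$ and $n$. This yields
\begin{equation}\label{jensen}
\sum_{n\ge J}\omega_n\|v_n\|^2\le e^{N\eta}\frac{\mu^2}\nu\mathcal Q+O(\omega_0R^2).
\end{equation}

In Lemma \ref{key} we have $a=v_{s+J}$, and $b$ is the mean of $v_{u+J},v_{u+2J},\dots,v_{u+k}$. Moreover,
\[
\rho_i^2\le N_i\sum_{n=s'+1}^{s'+N_i}\|x_n-x_{n-1}\|^2,\qquad p_1\|x_n-x_{n-1}\|^2\le Q_n\quad(n\ge1).
\]
Multiply \eqref{keyineq} by $\omega_s$ and sum over $s\ge K$. Each $\Delta_n$ with $n\ge n_0$ occurs for exactly $k$ values of $s$, so the left side is at least $e^{-N\eta}\mathcal D$. By \eqref{jensen}, the right side is at most $e^{2N\eta}\Theta\mathcal Q+O(\omega_0R^2)$. Thus \eqref{choice} gives
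\begin{equation}\label{DQ}
2\mathcal D\le(1-c_0)\mathcal Q+O(\omega_0R^2).
\end{equation}

\emph{Step 4: conclusion.} Summation by parts gives
\[
\sum_{n\ge n_0}\omega_n([h]_n-[h]_{n-1})\ge(1-e^{-\eta})[h]_T-(e^\xi-1)\sum_{n\ge n_0}\omega_n[h]_n-O(\omega_0R^2).
\]
Since $e^\xi-1\le2\xi$ and $e^{m\eta}\le2$,
\[
(e^\xi-1)\sum_{n\ge n_0}\omega_n[h]_n\le\lambda\gamma\sum_{n\ge n_0}\omega_nh_n+O(\omega_0R^2).
\]
We multiply \eqref{energy} by $\omega_n$, sum over $n\ge n_0$, and use \eqref{DQ} and $h_T\le[h]_T$. The result is
\begin{equation}\label{final}
(1-e^{-\eta})h_T+c_0\mathcal Q\le O(e^{-\xi T}R^2).
\end{equation}
This is the first estimate for $T\ge n_0$, and \eqref{grow} covers the smaller indices.

Condition (A2) also holds with $\gamma=0$, so we may take $\xi=0$ and let $T\to\infty$ in \eqref{final} and \eqref{DQ}. We obtain $\sum_{n\ge1}Q_n=O(R^2)$ and $\sum_{n\ge1}\Delta_n<\infty$. As $\|d_n\|^2\le Q_n$, the second estimate follows.

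Finally, \eqref{energy} and $\sum\Delta_n<\infty$ show that $[h]_n$ converges. The sequence $\{x_n\}$ is bounded and $x_n-x_{n-1}\to0$, so $[h]_n-\mu h_n\to0$. Hence $h_n$ converges for every solution $x^*$, and Lemma \ref{weak} applies.
\end{proof}

\begin{remark}
Under (H1), $\sum_jp_j(j-1)(K-j)\ge0$ gives $\nu\le(K+1)\mu-K$, hence $\sigma\le(K+1)^2/8-K$. This is negative for $K\le5$. So (H1) and (H2) require $m\ge5$. Scheme \eqref{seven} has $\theta_1=\dots=\theta_5=-1/7$ and $\sigma=6/49$, and its memory is therefore the shortest possible under these hypotheses.
\end{remark}

\begin{remark}
Theorem \ref{main} remains true if (A3) is replaced by Mastroeni's condition \cite{Mas}
\[
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,
\]
with $L=\max\{2c_1,2c_2,\gamma\}$. Indeed, (A3) was used only in \eqref{tri}, \eqref{low} and \eqref{grow}, and their derivations go through when $\|x-y\|\|y-z\|$ is replaced by $\frac12(\|x-y\|^2+\|y-z\|^2)$. The restriction $\gamma>c_2$ in \cite{MQ,Hieu} is not needed.
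\end{remark}

\section{Inertial algorithm without prior constants}\label{without}
The constant $\delta_0$ produced above is very small. We now give a scheme with explicit constants that finds its own stepsize. In this section we also assume
\begin{itemize}
\item[(A5)] $f(x,y)+f(y,x)\le L\|x-y\|^2$ for all $x,y\in C$.
\end{itemize}

\begin{remark}
Condition (A5) holds if $f$ is monotone, and if $f(x,y)=\ip{Ax}{y-x}+\phi(y)-\phi(x)$ with an $L$-Lipschitz operator $A$. It also follows from (A3) when each $f(x,\cdot)$ is differentiable at $x$. To see this, let $u_t=x+t(y-x)$, $\psi_1(t)=f(x,u_t)$ and $\psi_2(t)=f(y,u_t)$. Condition (A3) for $(x,u_t,u_{t+h})$ and $(y,u_t,u_{t-h})$, with $h\downarrow0$, gives $\psi_1'-\psi_2'\le L\|x-y\|^2$ almost everywhere. Integration over $[0,1]$ gives (A5).
\end{remark}

\begin{algorithm}\label{A2}
\textbf{Initialization:} Choose $x_0\in C$ and $\lambda=\lambda_0>0$. Set $n=0$.

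\noindent\textbf{Step 0.} Set $x_{n+1}=z_{n+1}=S_\lambda(x_n)$ and $B_{n+1}=160\|x_{n+1}-x_n\|^2$. Increase $n$ by one.

\noindent\textbf{Step 1.} With $r_n=z_n-x_n$, compute
\[
w_n=x_n+0.1\,r_n,\qquad z_{n+1}=z_n-0.1\,r_n,\qquad x_{n+1}=S_\lambda(w_n),
\]
\begin{align*}
B_{n+1}={}&\tfrac{29}{30}B_n+0.13\|r_n\|^2+\|w_n-x_{n+1}\|^2\\
&-0.4\|x_{n+1}-x_n\|^2+2\lambda f(w_n,x_{n+1}).
\end{align*}
\textbf{Step 2.} If $B_{n+1}\ge0$, increase $n$ by one and go to Step 1. Otherwise discard the results of Step 1, halve $\lambda$ and go to Step 0.
\end{algorithm}

Between restarts this is the inertial scheme with $\theta_j=-0.1\cdot0.9^{j-1}$ for all $j\ge1$, whose index is $\sigma=14$. The exchange between $x_n$ and $z_n$ resembles elastic averaging \cite{ZCL}. The next proof aggregates minorants in the manner of bundle methods \cite{Kiw}.

\begin{lemma}\label{budget}
Assume {\rm(A1)--(A5)}. If Step 0 is executed with $\lambda L\le1/40$, then $B_{n+1}\ge0$ at all later iterations.
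\end{lemma}
\begin{proof}
Let $\delta=1/40$. We drop the index $n$ and mark the index $n+1$ by a plus sign. Put $g=x^+-x$, $d=w-x^+$ and $\Delta=-\hat f(w,x^+)$. Then
\[
d=0.1r-g,\qquad r^+=0.9r-g=0.8r+d .
\]
We construct numbers $F$, $e$ and $b\ge0$ such that
\begin{equation}\label{inv}
\hat f(x,z)\le F,\qquad\hat f(x,y)\ge0.2\ip{r}{y-x}-e-b\|y-x\|\quad\text{for all }y\in C,
\end{equation}
and such that
\[
U:=3F+\tfrac{25}4e+150b^2-\tfrac49\|r\|^2\le B .
\]
This suffices. Indeed, $y=x$ and $y=z$ in \eqref{inv} give $e\ge0$ and $F\ge0.2\|r\|^2-e-b\|r\|$, so
\[
U\ge\tfrac7{45}\|r\|^2-3b\|r\|+150b^2\ge0 .
\]
After Step 0 we have $r=0$. By Lemma \ref{basic}(b) we may take $F=e=0$ and $b=(1+\delta)\ell$, where $\ell$ is the length of that step. Then $U\le160\ell^2=B$.

Suppose that $F,e,b$ are given. Put $P=-\hat f(x,x^+)$ and
\begin{align*}
F^+&=0.9F+P+\delta\|g\|^2+0.9\delta\|g\|\|r\|,\\
e^+&=0.8\big(e+b\|g\|-P-0.2\ip{r}{g}\big),\\
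b^+&=0.8b+\delta(\|g\|+0.02\|r\|).
\end{align*}
Convexity gives $\hat f(x,z^+)\le0.9F$, and (A5) gives $\hat f(x^+,x)\le P+\delta\|g\|^2$. So (A3) for $(x^+,x,z^+)$ yields $\hat f(x^+,z^+)\le F^+$. Next, (A3) for $(x,x^+,y)$ and \eqref{inv} give
\[
\hat f(x^+,y)\ge0.2\ip{r}{y-x^+}-\tfrac54e^+-(b+\delta\|g\|)\|y-x^+\| .
\]
Add $0.8$ times this inequality to $0.2$ times the inequality of Lemma \ref{basic}(b) at $x^+$. Since $\|d\|\le\|g\|+0.1\|r\|$, we obtain the second part of \eqref{inv} at the new iterate.

It remains to bound $U^+$. Condition (A3) for $(x,w,x^+)$ and convexity give $\Delta\le0.1F+P+0.1\delta\|r\|\|d\|$. In the following sum $P$ cancels:
\begin{align*}
2\Delta+3F^++\tfrac{25}4e^+\le{}&2.9F+5e-\ip{r}{g}+5b\|g\|\\
&+\delta\big(0.02\|r\|^2+2.9\|r\|\|g\|+3\|g\|^2\big).
\end{align*}
The last line is at most $0.04\|r\|^2+0.12\|g\|^2$. Furthermore,
\begin{align*}
5b\|g\|&\le15b^2+0.42\|g\|^2,\\
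150(b^+)^2&\le120b^2+750\delta^2(\|g\|+0.02\|r\|)^2\le120b^2+0.48\|g\|^2+0.01\|r\|^2,
\end{align*}
and direct expansion shows that
\[
-\ip{r}{g}-\tfrac49\|r^+\|^2=-\tfrac49\|r\|^2+\|d\|^2+\tfrac{67}{900}\|r\|^2-\tfrac{13}9\|g\|^2 .
\]
Adding these relations, we obtain
\[
2\Delta+U^+\le\big(2.9F+5e+135b^2-\tfrac49\|r\|^2\big)+\|d\|^2+0.13\|r\|^2-0.4\|g\|^2 .
\]
Since $e\ge0$, the bracket is at most $\frac{29}{30}U\le\frac{29}{30}B$. Hence $U^+\le B^+$.
\end{proof}

\begin{theorem}\label{free}
Assume {\rm(A1)--(A5)} and put
\[
j=\max\{0,\lceil\log_2(40\lambda_0L)\rceil\},\qquad\chi=\min\Big\{\frac{\lambda_0\gamma}2,\frac\gamma{160L}\Big\}.
\]
Algorithm \ref{A2} halves the stepsize at most $j$ times, and
\[
\|x_n-x^*\|\le\big(14(1+2\lambda_0L)\big)^{j+1}(1-\chi)^{n/2}\|x_0-x^*\|\qquad(n\ge0).
\]
If {\rm(W)} holds, then $\{x_n\}$ converges weakly to a solution, also when $\gamma=0$.
\end{theorem}
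\begin{proof}
By Lemma \ref{budget} there are at most $j$ halvings, and $\lambda\ge\min\{\lambda_0,1/(80L)\}$ throughout. So $\lambda\gamma\ge2\chi$. For $n\ge1$ put
\[
E_n=\|x_n-x^*\|^2+\|z_n-x^*\|^2,\qquad V_n=E_n+B_n\ge\|x_n-x^*\|^2 .
\]

Consider an accepted Step 1. We have $\|w_n-x^*\|^2+\|z_{n+1}-x^*\|^2=E_n-0.18\|r_n\|^2$. Lemma \ref{basic}(c) and the definition of $B_{n+1}$ give, for any value of $\lambda$,
\begin{equation}\label{V}
V_{n+1}\le V_n-\tfrac1{30}B_n-0.05\|r_n\|^2-0.4\|x_{n+1}-x_n\|^2-4\chi\|w_n-x^*\|^2 .
\end{equation}
Since $E_n\le4\|w_n-x^*\|^2+1.64\|r_n\|^2$ and $\chi\le1/160$, it follows that $V_{n+1}\le(1-\chi)V_n$.

Consider Step 0, and write $d=x_n-x_{n+1}$, $R=\|x_n-x^*\|$ and $\delta=\lambda L$. We use in turn Lemma \ref{basic}(a), condition (A3) for $(x^*,x_n,x_{n+1})$ with $f(x^*,x_{n+1})\ge0$, and (A5):
\begin{align*}
\|d\|^2-R\|d\|&\le\ip{d}{x^*-x_{n+1}}\le\hat f(x_n,x^*)-\hat f(x_n,x_{n+1})\\
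&\le\hat f(x_n,x^*)+\hat f(x^*,x_n)+\delta R\|d\|\le\delta R^2+\delta R\|d\| .
\end{align*}
Hence $\|d\|\le(1+2\delta)R$ and $\|x_{n+1}-x^*\|\le2(1+2\delta)R$. Therefore
\[
V_{n+1}\le168(1+2\delta)^2R^2\le\big(14(1+2\lambda_0L)\big)^2(1-\chi)\|x_n-x^*\|^2 .
\]
Step 0 is executed at most $j+1$ times, which proves the estimate.

After the last restart, \eqref{V} shows that $V_n$ converges and that $B_n$, $r_n$ and $x_{n+1}-x_n$ tend to zero. So $\|x_n-x^*\|$ converges, and the recursion for $B_n$ gives $f(w_n,x_{n+1})\to0$. Lemma \ref{weak} completes the proof.
\end{proof}

\section{Worst-case examples}\label{ex}
We identify $C=H=\mathbb R^2$ with $\mathbb C$. For $A\in\mathbb C$ let $f_A(x,y)=\ip{Ax}{y-x}$. If $\operatorname{Re}A\ge\gamma$ and $0<|A|\le L$, then $f_A$ is monotone and satisfies (A1)--(A5). Its only solution is $x^*=0$, and $S_\lambda(w)=(1-\lambda A)w$.

\subsection{Schemes with negative index}
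\begin{theorem}\label{neg}
Let $\theta_1,\dots,\theta_m$ be real numbers with $\sum_j\theta_j<1$ and $\sigma<0$. There are $c,\kappa_0>0$, depending only on these numbers, such that the following holds for every $\lambda>0$.
\begin{itemize}
\item[\rm(i)] If $\gamma>0$ and $\kappa\ge\kappa_0$, then for some $f_A$ as above and some starting points, Algorithm \ref{A1} has $|x_0|=1$ and $|x_n|\ge e^{-cn/\kappa^2}$ for all $n\ge0$.
\item[\rm(ii)] If $\gamma=0$, then for some $f_A$ as above and some starting points, Algorithm \ref{A1} does not converge.
\end{itemize}
\end{theorem}
\begin{proof}
Here $\mu>0$. The sequence $x_n=e^{sn}$ is generated by Algorithm \ref{A1} for $f_A$ if $\lambda A=\zeta(s)$, where
\[
\zeta(s)=1-\Big(\sum_jp_je^{-sj}\Big)^{-1}=-\mu s+\frac\sigma2s^2+O(|s|^3).
\]
Choose $\tau\in(0,1)$ such that, for $0<t\le\tau$,
\[
\tfrac12\mu t\le\zeta(-t)\le2\mu t,\qquad\operatorname{Re}\zeta(\mathrm it)\ge\tfrac14|\sigma|t^2,\qquad|\zeta(\mathrm it)|\le2\mu t .
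\]
Taking $s=\mathrm it$ with $2\mu t\le\lambda L$ proves (ii). For (i), put $\beta=16\mu^2/|\sigma|$ and let $\kappa\ge4$ be large. There are three cases.

If $\lambda\gamma\le\beta/\kappa^2$, take $t=2\lambda\gamma/\mu\le\tau$ and $A=\zeta(-t)/\lambda\in[\gamma,4\gamma]$. Then $x_n=e^{-tn}$ with $t\le2\beta/(\mu\kappa^2)$.

If $\beta/\kappa^2\le\lambda\gamma\le|\sigma|\tau^2/4$, take $t=2\sqrt{\lambda\gamma/|\sigma|}\le\tau$ and $A=\zeta(\mathrm it)/\lambda$. Then $\operatorname{Re}A\ge\gamma$ and $\lambda|A|\le\sqrt{\beta\lambda\gamma}\le\lambda L$, while $|x_n|=1$ for all $n$.

If $\lambda\gamma\ge|\sigma|\tau^2/4$, then $\lambda L>2^K$. Take $A=L$. The monic polynomial $X^K-(1-\lambda L)\sum_jp_jX^{K-j}$ has the value $\lambda L>2^K$ at $X=1$. So it has a root $X$ with $|X|>1$, and we take $x_n=X^n$.
\end{proof}

If all $\theta_j\ge0$, or if $m=1$, then with $\vartheta=\sum_j\theta_j$ we have
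\[
\sigma\le1-3\vartheta-2(1-\vartheta)^2=-1+\vartheta-2\vartheta^2<0 .
\]
So Theorem \ref{neg} covers nonnegative inertia of any length, and one-step inertia of either sign, whenever $\vartheta<1$.

\begin{corollary}
Assume {\rm(H1)} and $\sigma\ne0$. For large $\kappa$ and small $\varepsilon$, the worst-case number of iterations of Algorithm \ref{A1} with the best constant stepsize has order $\kappa\ln(1/\varepsilon)$ if $\sigma>0$, and order $\kappa^2\ln(1/\varepsilon)$ if $\sigma<0$. A stepsize depending only on $L$ gives weak convergence on all monotone problems if and only if $\sigma>0$.
\end{corollary}
\begin{proof}
After Theorems \ref{main} and \ref{neg}, two bounds remain. For the upper bound when $\sigma<0$, take $\lambda=\gamma/L^2$. By Lemma \ref{basic}(d), the largest of the last $K$ values $\|x_n-x^*\|^2$ is divided by at least $1+\kappa^{-2}$ every $K$ steps. For the lower bound when $\sigma>0$, note that the constructions in the first and third cases above do not use the sign of $\sigma$. The third gives divergence if $\lambda L>2^K$. Otherwise the first gives $x_n=e^{-tn}$ with $t\le2^{K+1}/(\mu\kappa)$.
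\end{proof}

\subsection{One-step inertia with arbitrary parameters}
The last theorem answers the closing question of \cite{Hieu}. The parameters may vary with $n$ and may be chosen with full knowledge of the problem.

\begin{theorem}\label{one}
Let $\gamma>0$, $\kappa\ge2$, $\alpha=\arccos(1/\kappa)$ and $A=Le^{\mathrm i\alpha}$. For $f_A$, any $x_0=x_1$, and any $\theta_n\in[0,1]$ and $\lambda_n>0$, scheme \eqref{IRA} satisfies
\[
\|x_{n+1}-x^*\|\ge(1-\kappa^{-2})^{n/2}\|x_1-x^*\| .
\]
For every $f$ satisfying {\rm(A1)--(A4)}, the choice $\theta_n=0$, $\lambda_n=\gamma/L^2$ gives
\[
\|x_{n+1}-x^*\|\le(1+\kappa^{-2})^{-n/2}\|x_1-x^*\| .
\]
\end{theorem}
\begin{proof}
The second claim is Lemma \ref{basic}(d). For the first, let $x_1\ne0$. For $x\ne0$ and $\psi\in[\alpha,\pi]$ consider the ray
\[
\Gamma(x,\psi)=\{x(1-\rho e^{\mathrm i\psi}):\rho\ge0\}.
\]
Its distance from the origin is $D(x,\psi)=|x|\sin\min\{\psi,\pi/2\}$, which is nondecreasing in $\psi$ and at least $|x|\sin\alpha$. If $y\in\Gamma(x,\psi)$, then $t=\arg(x/y)\in[0,\pi-\psi]$, and the part of the ray beyond $y$ is $\Gamma(y,\psi+t)$.

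We show by induction that $x_n\ne0$, that $|x_{n-1}|\sin^2\alpha\le|x_n|$, and that
\[
\frac{x_{n-1}-x_n}{x_n}=\rho_ne^{\mathrm i\psi_n}\quad\text{for some }\rho_n\ge0,\ \psi_n\in[\alpha,\pi].
\]
This holds for $n=1$ with $\rho_1=0$. Assume it for $n$. Then $w_n\in\Gamma(x_n,\psi_n)$ and $x_{n+1}\in\Gamma(w_n,\alpha)$, so
\[
|x_{n+1}|\ge|w_n|\sin\alpha\ge|x_n|\sin^2\alpha>0 .
\]
Let $t=\arg(x_n/w_n)\in[0,\pi-\psi_n]$ and $t'=\arg(w_n/x_{n+1})\in[0,\pi-\alpha]$. We have
\[
\frac{w_n}{x_n}=(1+\theta_n)(1-\zeta),\qquad|\zeta|=\frac{\theta_n}{1+\theta_n}\Big|\frac{x_{n-1}}{x_n}\Big|\le\frac1{2\sin^2\alpha}\le\sin\alpha,
\]
because $\sin\alpha\ge\sqrt3/2$. Hence $t\le\alpha$ and $t+t'\le\pi$. Splitting $x_n-x_{n+1}$ at $w_n$ gives
\[
\frac{x_n-x_{n+1}}{x_{n+1}}=\rho'e^{\mathrm i(\psi_n+t+t')}+\rho''e^{\mathrm i(\alpha+t')},\qquad\rho'\ge0,\ \rho''>0 .
\]
The two angles differ by $\psi_n+t-\alpha\in[0,\pi)$. So this number is nonzero and has an argument $\psi_{n+1}\in[\alpha+t',2\pi)$. Its imaginary part is $|x_n/x_{n+1}|\sin(t+t')\ge0$, whence $\psi_{n+1}\le\pi$. This completes the induction, and it also gives
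\[
|w_{n+1}|\ge D(x_{n+1},\psi_{n+1})\ge D(x_{n+1},\alpha+t')\ge D(w_n,\alpha)=|w_n|\sin\alpha .
\]
Since $w_1=x_1$, we get $|x_{n+1}|\ge|w_n|\sin\alpha\ge|x_1|\sin^n\alpha$, and $\sin^2\alpha=1-\kappa^{-2}$.
\end{proof}

\begin{remark}
There is no conflict with the experiments in \cite{Hieu}. The Nash--Cournot test problem used there has symmetric matrices and is equivalent to a convex quadratic program. It has none of the rotation that governs the worst case.
\end{remark}

\section{Conclusions}
Inertia can give the regularized algorithm the optimal order of complexity and can make it converge on monotone problems, but not with the customary sign. Among schemes that average past iterates, this happens when the standard deviation of the delay exceeds its mean, and it fails when the standard deviation is smaller. Under (A5), one auxiliary vector and one scalar test remove the need for prior constants. We have not settled the boundary case $\sigma=0$, nor the schemes with $\sigma>0$ that violate (H1).

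\end{document}
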